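# Thresholds Identify the Accelerated Failure Time Model under Informative Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-threshold accelerated failure time (AFT) model is studied when the censoring time depends on the failure time and on the covariates in an unknown way. We first assume only that the error and the censoring time have a positive joint density and that their law varies smoothly with the covariates. The change of coefficients at a threshold is then identified for every such law if and only if the two adjacent regression planes meet at that threshold. Under smoothness of order $\alpha\ge2$, a ratio of sample means estimates the change at the minimax rate $n^{-(\alpha-1)/(2\alpha+2)}$, in any fixed dimension. The thresholds themselves are estimated at rate $1/n$. If the error law and the copula do not vary with the covariates, one such threshold identifies every slope. This holds although the copula and both margins are nonparametric, and although the same model without thresholds is not identified. For sufficiently large $\alpha$ the minimax rate is then $n^{-\alpha/(2\alpha+1)}$.

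## 1. Introduction

Clinical investigators often suspect that covariates act differently on survival once a biomarker passes certain cut-off values. Threshold regression (Hansen, 2000) is the standard way to describe this. For censored lifetimes, Pons (2003) treated one threshold in the Cox model, and Kosorok and Song (2007) treated one threshold in transformation models. Li and Jin (2018) introduced the AFT model with an unknown number of thresholds. They combined a splitting and a refining stage with the Kaplan–Meier weights of Stute (1993) and obtained consistency.

All these methods need the failure and censoring times to be independent, at least given the covariates. This is doubtful whenever patients leave a study for reasons related to their prognosis. Without further structure the assumption cannot be checked (Tsiatis, 1975).

The literature on dependent censoring restores identification in several ways. Zheng and Klein (1995) took the copula as known. Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024) used a parametric copula and a parametric censoring law. Lo and Wilke (2022) left the censoring law free but kept a one-parameter Archimedean copula. Tedesco (2026) allowed an unknown Archimedean copula, given an excluded covariate. Heckman and Honoré (1989) and Lee and Lewbel (2013) allowed nonparametric dependence that is the same for all covariate values, but imposed a regression model on both latent times. Weaker assumptions have yielded signs of effects (Lo and Wilke, 2017), ratios of effects (Shih, Lo and Wilke, 2026), or bounds (Khan and Tamer, 2009; Willems, Beyhum and Van Keilegom, 2025). The bounds reduce to a point only under additional support conditions.

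In this paper we show that thresholds can take the place of assumptions on the dependence. A small shift of the log failure time changes the at-risk probability, to first order, by the shift times the density of observed failures. This is true whatever the dependence. A threshold produces a shift while everything else varies smoothly. If the two regression planes meet at the threshold, arbitrarily small shifts occur, and their size can be read from the data. We call such a threshold *crossing*. The condition can be checked from the observed law.

We obtain two sets of results.

- With no model for the dependence, crossing is necessary and sufficient for the change of coefficients to be identified for every admissible law. We find the minimax rate. Independent censoring also acquires a testable implication.
- With an unknown error law and an unknown copula that do not vary with the covariates, one crossing threshold identifies the slopes in all segments. We again find the minimax rate.

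Neither result needs long follow-up, unbounded covariates or a limit at time zero.

Several ingredients are borrowed. Smoothness across a cut-off is the premise of regression discontinuity and kink designs (Hahn, Todd and van der Klaauw, 2001; Card et al., 2015). Derivatives of the at-risk probability are used by Lee and Lewbel (2013). Our first stage adapts the two-stage schemes of Müller and Song (1997) and Li and Jin (2018), and its $1/n$ rate is of a familiar kind. Our last stage uses matching in the spirit of Ahn and Powell (1993) and the partial-means argument of Newey (1994). To our knowledge, the identification theorems and the two minimax rates are new.

Section 2 describes the model and the estimators. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses extensions and limitations. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla$ is the gradient in the covariates $x=(z,v)$, and $\nabla_v$ is its $v$ part. A slope vector is split as $\beta=(\beta^z,\beta^v)$. Subscripts $e,c,u$ denote partial derivatives. The Hölder norm $\|F\|_\alpha$ bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest ones. The symbols $\lesssim$, $O$, $o$ and $O_p$ are uniform over the class of models being considered.

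## 2. Methodology for multiple thresholds under informative censoring

Let $T$ and $C$ be the logarithms of the failure and censoring times. The covariate vector is $X=(Z,V)\in\mathcal X=[0,1]\times[0,1]^p$, where $p\ge1$ and $Z$ is the thresholding variable. Assume
$$
T=\mu(X)+\varepsilon,\qquad \mu(x)=\mu_j(x):=\beta_{j0}+\beta_j^\top x\quad\text{if }a_{j-1}<z\le a_j, \tag{2.1}
$$
where $0=a_0<a_1<\dots<a_s<a_{s+1}=1$ and $s$ is unknown. We observe $n$ independent copies of $(Y,\delta,X)$, with $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$.

The increment $D_j=\mu_{j+1}-\mu_j$ is a nonzero affine function. Its coefficient vector, intercept included, is $d_j\in\mathbb R^{p+2}$. A *crossing point* of the $j$th threshold is a point $x=(a_j,v)\in\mathcal X$ with $D_j(x)=0$. The threshold is *crossing* if it has such a point.

Put $K(e,c,x)=P(\varepsilon>e,\,C>c\mid X=x)$. For all $x\in\mathcal X$ define
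$$
H_j(t,x)=K,\qquad h_j(t,x)=-K_e,\qquad g_j(t,x)=-K_c,\qquad q_j(t,x)=K_{ec},
$$
where the right sides are evaluated at $(t-\mu_j(x),t,x)$. On segment $j$, $H_j=P(Y>t\mid X=x)$, and $h_j$ and $g_j$ are the conditional sub-densities of uncensored and censored observations. These three functions are observable there. The function $q_j$ is the latent density of $(T,C)$ at $(t,t)$.

The chain rule gives $\partial_tH_j=-h_j-g_j$, $K_{ee}=-(\partial_th_j+q_j)$, and
$$
\nabla H_j=h_j\beta_j+\nabla K,\qquad \nabla h_j=-(\partial_th_j+q_j)\beta_j-\nabla K_e. \tag{2.2}
$$
At a crossing point, $K$ has the same arguments on both sides of the threshold. The unknown term $\nabla K$ therefore cancels, and
$$
\nabla D_j=\frac{\nabla H_{j+1}-\nabla H_j}{h_j}. \tag{2.3}
$$

We also consider the submodel
$$
K(e,c,x)=S\big(e,G(c,x)\big),\qquad G(c,x)=P(C>c\mid X=x). \tag{2.4}
$$
It says that $\varepsilon$ is independent of $X$ and that the copula of $(T,C)$ given $X$ does not vary with $X$. Both $S$ and $G$ are unknown. Conditionally independent censoring is the case $S(e,u)=uP(\varepsilon>e)$. With $\gamma(t,x)=-\nabla G(t,x)/G_c(t,x)$, the equations (2.2) become
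$$
\nabla H_j=h_j\beta_j+g_j\gamma,\qquad \nabla h_j=-(\partial_th_j+q_j)\beta_j+q_j\gamma. \tag{2.5}
$$
The function $\gamma$ is the same for all $j$.

To define the estimators, divide the sample into three parts of size $\lfloor n/3\rfloor$, with sample means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Fix a time window $\mathcal T=[\tau_0,\tau_1]$ and put
$$
\varphi(y)=\int_{\mathcal T}1_{\{y>t\}}\,dt,\qquad R=\varphi(Y)\,(1,V^\top)^\top .
$$
The constants $\alpha$ and $L$ are those of Section 3. Let $k$ be a smooth kernel supported in $(1,2)$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Write $k_b=b^{-1}k(\cdot/b)$.

### 2.1 The Splitting and Refining Stages

Let $N=\lfloor\sqrt n\rfloor$ and $I_l=((l-1)/N,\,l/N]$. Let $\bar R_l$ be the mean of $R$ over the observations of the first part with $Z\in I_l$. Flag $l\in\{2,\dots,N-1\}$ if $\|\bar R_{l+1}-\bar R_{l-1}\|>n^{-1/8}$. Define $\hat s$ as the number of maximal runs of consecutive flagged indices.

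Suppose the $j$th run is $l',\dots,l''$. Let $I$ be the closure of the union of its blocks, and put $\bar R_-=\bar R_{l'-1}$ and $\bar R_+=\bar R_{l''+1}$. Define $\hat a_j$ as the smallest minimizer over $a\in I$ of
$$
\mathbb P_1\Big[1_{\{Z\in I\}}\big(\|R-\bar R_-\|^21_{\{Z\le a\}}+\|R-\bar R_+\|^21_{\{Z>a\}}\big)\Big].
$$

The remaining stages treat one threshold at a time. We drop the index $j$ and write $-$ and $+$ for segments $j$ and $j+1$.

### 2.2 The Crossing Stage

Take $b=n^{-1/(2\alpha+2)}$. Let $w\ge0$ be smooth, compactly supported in $(0,1)^p$, and equal to one on $[1/(2L),1-1/(2L)]^p$. For a unit vector $\nu\in\mathbb R^p$ and a point $v^\circ\in[1/L,1-1/L]^p$, put
$$
W_\pm(x)=w(v)\,k_b\big(\pm(z-\hat a)\big)\,k_b\big(\nu^\top(v-v^\circ)\big),\qquad W=W_+-W_- .
$$
Let $(\hat\nu,\hat v)$ minimize $\|\mathbb P_2[R\,W(X)]\|$ over a $1/n$-net, of polynomial size, of the pairs $(\nu,v^\circ)$. This locates the set of crossing points. Put $\hat x=(\hat a,\hat v)$.

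With this choice of $W$, the sample version of (2.3) is
$$
\widehat{\nabla D}=-\frac{\mathbb P_3[\varphi(Y)\nabla W(X)]}{\mathbb P_3[\delta\,1_{\{Y\in\mathcal T\}}W_-(X)]},\qquad \hat D(x)=\widehat{\nabla D}^{\top}(x-\hat x). \tag{2.6}
$$
Let $\hat d_j$ be the coefficient vector of $\hat D$.

### 2.3 The Matching Stage

This stage is used only under (2.4). Now take $b=n^{-1/(2\alpha+1)}$ and $\mathcal K_\pm=k_b(\pm(Z-z))\prod_{l=1}^pk_b(V_l-v_l)$. Define
$$
\hat H_\pm(t,x)=\frac{\mathbb P_3\big[\mathcal K_\pm\int k_b(y-t)1_{\{Y>y\}}dy\big]}{\mathbb P_3[\mathcal K_\pm]},\qquad
\hat h_\pm(t,x)=\frac{\mathbb P_3[\mathcal K_\pm\,\delta\,k_b(Y-t)]}{\mathbb P_3[\mathcal K_\pm]},
$$
and $\hat g_\pm=-\partial_t\hat H_\pm-\hat h_\pm$. Write $F_\pm=(H_\pm,h_\pm)$ and $\hat F_\pm=(\hat H_\pm,\hat h_\pm)$. Let $\hat t$ maximize $\partial_t\hat h_-(t,\hat x)$ over $[\tau_0+1/L,\tau_1-1/L]$, where for this purpose $\mathbb P_2$ replaces $\mathbb P_3$. Fix a small constant $\rho>0$.

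*Slopes in $v$.* Eliminating $\gamma$ from the first equation of (2.5) gives
$$
g_-\nabla_vH_+-g_+\nabla_vH_-=(g_-h_+)\,\beta_+^v-(g_+h_-)\,\beta_-^v. \tag{2.7}
$$
Insert the estimated functions at $z=\hat a$ and obtain $\tilde\beta^v_\pm$ by integrated least squares in $(t,v)$. The weight $\varpi$ is a fixed smooth bump, translated so that it is positive exactly on the open ball of radius $\rho$ about $(\hat t,\hat v)$.

*Remaining coefficients.* Let $\theta=(t,z,z',y)$ range over the set
$$
|t-\hat t|\le\rho^2,\quad 0\le z-\hat a\le\rho^2,\quad 0\le\hat a-z'\le\rho^2,\quad y\perp\hat\nu,\quad \|y\|\le\rho^2.
$$
Let $\zeta=(t',r)$ range over the closed disc of radius $\rho$ about $(\hat t,0)$, and put $v=\hat v+r\hat\nu+y$. For each $\theta$, choose $\hat\zeta(\theta)$ to minimize
$$
\|\hat F_+(t,z,v)-\hat F_-(t',z',v)\|.
$$
We shall show that exact matching of $F_+$ and $F_-$ forces equal residual times, that is,
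$$
t-t'-(\beta_+^v-\beta_-^v)^\top v=D(0)+\beta_+^zz-\beta_-^zz'. \tag{2.8}
$$
Accordingly, insert $\hat\zeta(\theta)$ and $\tilde\beta^v_\pm$ on the left and regress on $(1,z,-z')$, with Lebesgue measure in $\theta$. This completes the estimates $\tilde\beta_\pm$ and $\tilde d_j$. An interior segment receives two slope estimates, and either may be used.

### 2.4 Remarks

The procedure can be summarized as follows.

1. Estimate the number and locations of the thresholds from the first part of the sample.
2. Locate a crossing point at each threshold from the second part.
3. Estimate the increments by (2.6) from the third part. Under (2.4), estimate all slopes and increments by (2.7) and (2.8).

Neither the copula nor the censoring distribution is estimated, and follow-up beyond $\tau_1$ is not used. An estimator may be given any value when one of its denominators or Gram matrices is singular.

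## 3. Asymptotic theory

We begin with identification. A quantity is *identified* under a set of assumptions if it takes the same value in any two models that satisfy them and give the same law of $(Y,\delta,X)$.

- **(A1)** $X$ has a positive density $f$ on $\mathcal X$. The function $K$ is twice continuously differentiable on $\mathbb R^2\times\mathcal X$, and $K_{ec}>0$.
- **(A2)** Representation (2.4) holds with twice continuously differentiable $S$ and $G$, and $G_c<0$.

Under (A1) the error may be heteroscedastic, censoring may depend on every covariate, and the copula may change with the covariates. The substantive requirement is that the law of $(\varepsilon,C)$ has no break at the thresholds. Under (A1) alone, a common affine function can be moved between $\mu$ and $\varepsilon$, so the targets are the increments.

**Theorem 3.1.** *Assume (A1).*

1. *The number $s$, the thresholds $a_1,\dots,a_s$ and their crossing points are identified.*
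2. *If the $j$th threshold is crossing, then $d_j$ is identified. So is $q_j(t,x)$, for every $t$ and every crossing point $x$.*
3. *Let $\mu$ be any function of the form (2.1) whose $j$th threshold is not crossing. Then there is a law satisfying (A1) for which all values in a neighbourhood of $d_j$ are compatible with the law of the data.*

Conditional independence of $T$ and $C$ implies $q_jH_j=h_jg_j$. By part 2, this equation can be checked at a crossing point.

**Theorem 3.2.** *Assume (A1) and (A2).*

1. *If at least one threshold is crossing, all slopes $\beta_1,\dots,\beta_{s+1}$ are identified. If, in addition, every threshold is crossing, $\mu$ is identified up to an additive constant.*
2. *If $s=0$, the slopes are not identified in general. Specifically, let $\exp(\varepsilon)$ and $\exp(C)$ be standard exponential, with $\varepsilon$, $C$ and $X$ mutually independent. For every affine $\mu$ and all small $\kappa>0$, a model satisfying (A1) and (A2) with regression function $(1-\kappa)\mu$ gives the same law of the data.*

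The positive statements in both theorems remain true if follow-up ends at an arbitrary finite time $\tau$, with $q_j$ then identified for $t\le\tau$.

For rates of convergence we need quantitative conditions. Fix $\alpha\ge2$, $B>0$ and $L>2$. Put $\mathcal E=[\tau_0-B,\tau_1+B]$.

- **(A3)** On $\mathcal X$ we have $f\ge1/L$, $\|f\|_\alpha\le L$ and $|\mu_j|\le B$ for all $j$. On $\mathcal E\times\mathcal T\times\mathcal X$ we have $\|K\|_\alpha\le L$ and $-K_e\ge1/L$.
- **(A4)** We have $s\ge1$, and every segment has length at least $1/L$. For every $j\le s$, $\|\nabla_vD_j\|\ge1/L$ and there is a crossing point with $v\in[1/L,1-1/L]^p$.
- **(A5)** On $\mathcal T\times\mathcal X$ we have $\|G\|_\alpha\le L$ and $-G_c\ge1/L$. On $\mathcal E\times G(\mathcal T\times\mathcal X)$ we have $\|S\|_{\alpha+1}\le L$, $S_u\ge1/L$ and $-S_{eu}\ge1/L$. For every $j$ and $x$, there is $t\in[\tau_0+1/L,\tau_1-1/L]$ with $\partial_th_j(t,x)\ge0$.

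The last requirement only asks that the window start early enough. Indeed, $h_j(\cdot,x)$ is positive and integrable, so its derivative is positive somewhere below $\tau_1$. By continuity and compactness, finitely many times serve all $j$ and $x$.

Let $\mathcal U$ be the class of models satisfying (A1), (A3) and (A4). Let $\mathcal C\subset\mathcal U$ consist of those that also satisfy (A2) and (A5). Estimation errors are counted as infinite when $\hat s\ne s$.

**Theorem 3.3.** *There is $c_1>0$ such that, uniformly over $\mathcal U$ and $y>0$,*
$$
P\Big(\hat s\ne s\ \text{ or }\ \max_j n|\hat a_j-a_j|>y\Big)\lesssim \exp(-c_1y)+n^{-2}.
$$
*In particular, $\hat s=s$ for all large $n$ with probability one.*

The next two theorems give the minimax rates. In the lower bounds, $L$ is assumed to exceed a constant depending on $\alpha,p,B$ and $\mathcal T$, and the infimum is over all estimators.

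**Theorem 3.4.** *Let $\alpha\ge2$ and $r_n=n^{-(\alpha-1)/(2\alpha+2)}$.*

1. *Uniformly over $\mathcal U$, $\max_j\|\hat d_j-d_j\|=O_p(r_n)$.*
2. *For some $c_2>0$ and all large $n$,*
$$
\inf_{\check d}\ \sup_{\mathcal U}\ P\big(\|\check d-d_1\|\ge c_2r_n\big)\ge1/4 .
$$
*This holds even if $s$ and $a_1$ are known, and the marginal laws of $\varepsilon$ and $C$ given $X$ are known and free of $X$.*

**Theorem 3.5.** *Let $r_n'=n^{-\alpha/(2\alpha+1)}$.*

1. *If $\alpha>p+3$ and $\rho$ is a sufficiently small constant depending only on the class, then uniformly over $\mathcal C$,*
$$
\max_j\|\tilde\beta_j-\beta_j\|+\max_j\|\tilde d_j-d_j\|=O_p(r_n').
$$
2. *For every $\alpha\ge2$ there is $c_3>0$ such that, for all large $n$,*
$$
\inf_{\check d}\ \sup_{\mathcal C}\ P\big(\|\check d-d_1\|\ge c_3r_n'\big)\ge1/4 .
$$
*The same bound holds for estimating $\beta_2$.*

Neither exponent involves $p$. In $\mathcal U$ the information comes from a derivative along the crossing set, which has codimension two. In $\mathcal C$ it comes from function values along the whole threshold. One of the two models used for the second lower bound has independent exponential lifetimes and covariate-free censoring.

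## 4. Examples

We give two analytic examples and report no numerical study.

*Example 1.* In the threshold simulations of Li and Jin (2018), the increments are $D_1=-1-x_4-x_5-x_6$ and $D_2=x_3-x_2$, with Gaussian covariates and $Z=x_2$. Both thresholds are crossing on any sufficiently large box of covariate values. In their lymphoma analysis, both fitted increments also involve covariates other than $Z$. For instance, the second is $-0.381x_2+0.770x_6$ at $x_2=0.907$, which vanishes at $x_6\approx0.45$.

*Example 2.* Let $\exp(\varepsilon)$ and $\exp(C)$ be standard exponential, independent of $X$ as a pair, and joined by a Gumbel survival copula with parameter $m\ge1$. This is the model $M_m$ of Appendix A. An analysis that assumes conditional independence concludes that the lifetime is exponential with log mean
$$
m\mu+(1-1/m)\log\{1+\exp(-m\mu)\}.
$$
The derivative in $\mu$ is $1+(m-1)P(\delta=0\mid X)$. With $m=2$ and 40% censoring, small effects are overstated by 40%. Formula (2.3) is exact for every $m$.

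## 5. Discussion

Assumption (A1) excludes a jump of the error variance, which Li and Jin (2018) allow. The identification argument extends to that case. Let $T=\mu_\pm(X)+\sigma_\pm\varepsilon$ and $\sigma=\sigma_+/\sigma_-\neq1$. For every $x$ on the threshold there is exactly one time $t$ at which the standardized residuals agree, and it is the only time at which $H_+=H_-$. At that time,
$$
\sigma=h_-/h_+,\qquad \beta_+-\sigma\beta_-=(\nabla H_+-\nabla H_-)/h_+,\qquad (\mu_+-\sigma\mu_-)(x)=(1-\sigma)t .
$$
The affine map between the two regimes is therefore identified if this time lies within follow-up.

The argument also applies to transformation models $\Psi(T)=\mu(X)+\varepsilon$ with an unknown smooth $\Psi$ and $\Psi'>0$. The right side of (2.3) then equals $\nabla D_j/\Psi'(t)$. Hence $\Psi'$ and the increments at crossing thresholds are identified up to one common scale.

Several questions remain open. The upper bound of Theorem 3.5 is proved only for $\alpha>p+3$. The estimators depend on the constants of the class, and we have not studied adaptation or confidence intervals. Discrete covariates are not covered.

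## Appendix A. A family of explicit models

All negative results use extreme-value laws. Let $\lambda(x)$ and $M(y,x)$ be smooth, with primes denoting derivatives in $y\in\mathbb R$. Call $M$ *admissible* if $M-\min(y,0)$ is bounded and
$$
0<M'<1,\qquad M''+M'(1-M')\le0. \tag{A.1}
$$
The functions $M_m(y)=-m^{-1}\log\{1+\exp(-my)\}$, $m\ge1$, are admissible, because $M_m''=-mM_m'(1-M_m')$. For $m=2$ the inequalities are strict. Hence every smooth perturbation of $M_2$ that is supported in a fixed compact set and is small in $C^2$ is admissible.

**Lemma A.1.** *For admissible $M$ put*
$$
K=\exp(-\Lambda),\qquad \Lambda=\exp\{c-\lambda(x)-M(c-\lambda(x)-e,\,x)\}.
$$
*Then $K$ is a survival function satisfying the conditions in (A1). Given $X=x$, the variables $Y$ and $\delta$ are independent, $\exp(Y)$ is exponential, and*
$$
\log E\{\exp(Y)\mid x\}=\lambda+M(\mu-\lambda,x),\qquad P(\delta=1\mid x)=M'(\mu-\lambda,x). \tag{A.2}
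$$
*If $M$ is free of $x$, then (A2) holds. If $\lambda=0$ and $M=M_m$ for large $|y|$, then $\exp(\varepsilon)$ and $\exp(C)$ are standard exponential given $X$.*

*Proof.* Differentiation gives $-K_e=K\Lambda M'$, $-K_c=K\Lambda(1-M')$ and
$$
K_{ec}=K\Lambda\big[\Lambda M'(1-M')-\{M''+M'(1-M')\}\big]>0 .
$$
Also, $\log\Lambda-\max(e,c)$ is bounded. So $K\to0$ when either argument tends to $+\infty$, and $K\to1$ when both tend to $-\infty$. Thus $K$ is a survival function. Evaluating $K$, $K_e$ and $K_c$ at $(t-\mu,t)$ gives the stated conditional law.

If $M$ is free of $x$, then $(\varepsilon,C-\lambda(X))$ is independent of $X$ and $G=\exp[-\exp\{c-\lambda-M(\infty)\}]$. This gives (A2). The last claim follows by letting $c\to-\infty$ or $e\to-\infty$. ∎

The choice $M=M_1$, $\lambda=0$ gives independent standard exponentials. From now on, $\psi_0:\mathbb R\to[0,1]$ is smooth, compactly supported and equal to one on $[-2B,2B]$.

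**Lemma A.2.** *For small $\kappa>0$ define*
$$
\xi(y)=\kappa\int_0^y\psi_0(u)\exp(-u)\,du,\qquad \omega(y)=y-\kappa\int_0^y\psi_0(u)\,du-\xi(y),
$$
*and $M^*=(M_1-\xi)\circ\omega^{-1}$. Then $M^*$ is admissible. For $|\mu|\le B$, the triple $((1-\kappa)\mu,\ \xi(\mu),\ M^*)$ gives the same values in (A.2) as the triple $(\mu,0,M_1)$.*

*Proof.* We have $\omega'=1-\kappa\psi_0\{1+\exp(-y)\}\in[1/2,1]$ for small $\kappa$. Since $M_1'\{1+\exp(-y)\}=\exp(-y)$, we get $M_1'-\xi'=M_1'\omega'$. Therefore
$$
M^{*\prime}\circ\omega=M_1',\qquad M^{*\prime\prime}\circ\omega=M_1''/\omega'\le M_1'' .
$$
This proves (A.1). The boundedness condition holds because $\xi$ and $\omega(y)-y$ are bounded. Finally, $(1-\kappa)\mu-\xi(\mu)=\omega(\mu)$ for $|\mu|\le B$, and substitution in (A.2) gives the last claim. ∎

## Appendix B. Proofs of Theorems 3.1–3.5

### B.1 Proof of Theorem 3.1

Since $K_e,K_c\le0$ and $K_{ec}>0$ everywhere, we have $K_e,K_c<0$. Hence $h_j,g_j>0$, and $H_{j+1}-H_j$ has the sign of $D_j$.

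*Part 1.* Fix $t$. The function $P(Y>t\mid X=x)$ is continuously differentiable inside each segment. If $D_j$ does not vanish identically on $\{z=a_j\}$, this function jumps there. Otherwise $\partial_zD_j\ne0$, and by (2.3) its $z$-derivative jumps there. So the thresholds are exactly the values $a$ for which it has no continuously differentiable version near $\{z=a\}$.

By continuity, $H_j$, $h_j$ and their first derivatives, and hence $g_j$, are identified on the closure of segment $j$. The crossing points are the points of $\{z=a_j\}$ where $H_{j+1}=H_j$.

*Part 2.* Let $x$ be a crossing point. Formula (2.3) determines $\nabla D_j$, and $D_j(x)=0$ determines the intercept. We have $\nabla D_j\neq0$, because $D_j$ is nonzero and vanishes at $x$. Subtracting the second equations of (2.2) for $j+1$ and $j$ gives
$$
\nabla h_{j+1}-\nabla h_j=-(\partial_th_j+q_j)\nabla D_j ,
$$
which determines $q_j(t,x)$.

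*Part 3.* Let $\mathcal G_-$ and $\mathcal G_+$ be the closures of $\{(\mu(x),x):z\le a_j\}$ and $\{(\mu(x),x):z>a_j\}$. They are compact, and they are disjoint because the threshold is not crossing. Choose a smooth, compactly supported $\Theta(y,x)$ that equals zero near $\mathcal G_-$ and one near $\mathcal G_+$.

For an affine function $\ell$ with small coefficients put
$$
\chi(y,x)=y-\ell(x)\Theta(y,x),\qquad M=M_2\circ\chi,\qquad \mu^*=\mu+\ell\,1_{\{z>a_j\}} .
$$
Then $M$ is admissible, $\chi(\mu^*(x),x)=\mu(x)$ and $\chi'(\mu^*(x),x)=1$. By (A.2), the triples $(\mu^*,0,M)$ and $(\mu,0,M_2)$ give the same law of the data. The $j$th increment of $\mu^*$ is $D_j+\ell$. ∎

### B.2 Proof of Theorem 3.2

Eliminating $\gamma$ between the two equations of (2.5) gives
$$
J_j\,\beta_j=q_j\nabla H_j-g_j\nabla h_j,\qquad J_j:=q_j(h_j+g_j)+g_j\,\partial_th_j. \tag{B.1}
$$
Let $x$ be a crossing point of threshold $j$. By Theorem 3.1, every term other than $\beta_j$ is identified at $x$.

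Fix any $\tau$. We have $h_j>0$ and $\int h_j\,dt\le-\int\partial_tH_j\,dt\le1$. So $h_j(\cdot,x)$ cannot be nonincreasing on $(-\infty,\tau]$. At a time where $\partial_th_j>0$ we have $J_j>0$, and (B.1) identifies $\beta_j$.

Suppose $\beta_l$ is identified. The first equation of (2.5) then identifies $\gamma$ on the closure of segment $l$. At the common boundary with an adjacent segment $l'$, the same equation gives $\beta_{l'}=(\nabla H_{l'}-g_{l'}\gamma)/h_{l'}$. By induction all slopes are identified. If every threshold is crossing, Theorem 3.1 also gives all differences of intercepts. This proves part 1.

For part 2, apply Lemmas A.1 and A.2 with $B\ge\sup|\mu|$. When $s=0$, the function $\lambda=\xi\circ\mu$ is smooth. ∎

### B.3 Proof of Theorem 3.3

Put $m_j(x)=\int_{\mathcal T}H_j(t,x)\,dt$. On segment $j$ this is $E\{\varphi(Y)\mid X=x\}$. We have
$$
m_{j+1}-m_j=D_jA_j,\qquad A_j(x)=-\int_{\mathcal T}\int_0^1K_e(t-\mu_j-yD_j,\,t,\,x)\,dy\,dt. \tag{B.2}
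$$
By (A3), $A_j\gtrsim1$, the $C^1$ norm of $A_j$ is bounded, and $A_j=\int_{\mathcal T}h_j\,dt+O(|D_j|)$.

The function $\bar m(z)=E(R\mid Z=z)$ is uniformly Lipschitz within segments. Its jump at $a_j$ is
$$
\Delta_j=E\{D_jA_j\,(1,V^\top)^\top\mid Z=a_j\}.
$$
Let $\bar d$ be the coefficient vector of $v\mapsto D_j(a_j,v)$. Then $\bar d^\top\Delta_j=E(D_j^2A_j\mid Z=a_j)\gtrsim\|\bar d\|^2$. By (A4), $\|\Delta_j\|\gtrsim1$.

Apply the Chernoff bound to the block counts, and Hoeffding's inequality conditionally on the $Z_i$. With probability $1-O(n^{-2})$, every block contains $\gtrsim\sqrt n$ observations and every $\bar R_l$ is within $n^{-1/5}$ of the block mean of $\bar m(Z_i)$. We work on this event, with $n$ large.

If $a_j\in I_l$, then $l$ is flagged. If $I_{l-1}\cup I_l\cup I_{l+1}$ contains no threshold, then $l$ is not flagged. Hence $\hat s=s$, the $j$th run covers $a_j$, and $\bar R_\pm=\bar m(a_j\pm)+o(1)$.

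For $Z_i\in I$ with $Z_i>a_j$,
$$
\|R_i-\bar R_-\|^2-\|R_i-\bar R_+\|^2=\|\Delta_j\|^2+o(1)+2(\bar R_+-\bar R_-)^\top\{R_i-\bar m(Z_i)\}.
$$
Suppose $\hat a_j>a_j$ and exactly $l\ge1$ observations lie in $(a_j,\hat a_j]$. The sum of the left sides over these observations is nonpositive. So the sum of the first $l$ residuals $R_i-\bar m(Z_i)$ to the right of $a_j$ has norm $\gtrsim l$.

Given the $Z_i$, these residuals are independent, centred and bounded. By Hoeffding's inequality and a union bound, the probability that this happens for some $l\ge l_0$ is exponentially small in $l_0$. By the Chernoff bound, an interval of length $y/n$ next to $a_j$ contains $\gtrsim y$ observations, except with probability exponentially small in $y$. The case $\hat a_j<a_j$ is symmetric, and $s\le L$. This proves the bound, and the Borel–Cantelli lemma gives the last claim. ∎

### B.4 Proof of Theorem 3.4

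*Upper bound.* Here $b=n^{-1/(2\alpha+2)}$, so $r_n=b^{\alpha-1}$ and $nb^2=b^{-2\alpha}$. Condition on the first part of the sample. By Theorem 3.3 we may assume $\hat s=s$ and $|\hat a-a|\le n^{-1/2}\le b^\alpha$. Then $W_\pm$ is supported inside segment $\pm$.

For a pair $(\nu,v^\circ)$ let
$$
\mathcal I(F)=\int_{\nu^\top(v-v^\circ)=0}w(v)F(a,v),
$$
where the integral is with respect to surface measure, or is a point evaluation if $p=1$. Integrate first along the hyperplane and then use Taylor's formula in the two remaining variables. This gives
$$
\int FW_\pm\,dx=\mathcal I(F)+O\big(b^{\alpha'}\|F\|_{\alpha'}\big),\qquad1\le\alpha'\le\alpha. \tag{B.3}
$$

By (B.2) and (B.3), $E[RW(X)]=\mathcal I\big(fDA\,(1,v^\top)^\top\big)+O(b^\alpha)$. The summands of $\mathbb P_2[RW]$ are $O(b^{-2})$ and have variance $O(b^{-2})$. By Bernstein's inequality, with probability tending to one, their sample mean deviates from its expectation by $O(b^\alpha\sqrt{\log n})$, uniformly over the net.

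By (A4), some pair in the net has $D(a,\cdot)=O(1/n)$ on its hyperplane within the cube. Therefore the selected pair satisfies
$$
\big\|\mathcal I\big(fDA\,(1,v^\top)^\top\big)\big\|\lesssim b^\alpha\sqrt{\log n}. \tag{B.4}
$$

On the selected hyperplane, $D(a,v)=u_0+u_1^\top(v-\hat v)$. Here $u_0=D(a,\hat v)$, and $u_1$ is the component of $\nabla_vD$ orthogonal to $\hat\nu$. This hyperplane contains a ball of radius $1/(2L)$ about $\hat v$ on which $w=1$. Hence
$$
(|u_0|+\|u_1\|)^2\lesssim\mathcal I(fAD^2)\lesssim(|u_0|+\|u_1\|)\,b^\alpha\sqrt{\log n},
$$
where the second inequality uses (B.4). It follows that
$$
|D(\hat x)|+|u_0|+\|u_1\|\lesssim b^\alpha\sqrt{\log n}=o(r_n). \tag{B.5}
$$

Now condition on the second part as well. Integration by parts, (B.3) with $\alpha'=\alpha-1$, and (B.5) give
$$
-E[\varphi(Y)\nabla W(X)]=\mathcal I\big(\nabla(fDA)\big)+O(r_n)=\mathcal I(fA)\,\nabla D+O(r_n)
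$$
and
$$
E[\delta1_{\{Y\in\mathcal T\}}W_-(X)]=\mathcal I\Big(f\int_{\mathcal T}h_-\,dt\Big)+O(r_n)=\mathcal I(fA)+O(r_n).
$$
Both sample means in (2.6) have variance $O(n^{-1}b^{-4})=O(r_n^2)$, and $\mathcal I(fA)\gtrsim1$. So $\widehat{\nabla D}-\nabla D=O_p(r_n)$. By (B.5), the intercept is estimated at the same rate.

*Lower bound.* We use Le Cam's two-point bound together with Pinsker's inequality (Tsybakov, 2009, Chapter 2). If two laws of the sample have Kullback–Leibler divergence at most $1/2$, then under one of them any estimator errs by at least half the distance between the parameters with probability at least $1/4$.

Let $X$ be uniform, $s=1$, $a_1=1/2$, $\mu_1=0$ and $\mu_2=D(v):=B(v_1-1/2)$. The first model is $(\mu,0,M_2)$. The second has regression function $(1+\kappa)\mu$, where $\kappa=c_0b^{\alpha-1}$ and $c_0$ is a small constant. We now construct its dependence function.

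In $\mathbb R^3$, the closed half-planes
$$
P_-=\{y_1=0,\ y_2\le0\},\qquad P_+=\{y_1=y_3,\ y_2\ge0\}
$$
meet only at the origin. So there is a smooth function $\Theta$ on $\mathbb R^3\setminus\{0\}$, homogeneous of degree zero, that equals zero on a conic neighbourhood of $P_-\setminus\{0\}$ and one on a conic neighbourhood of $P_+\setminus\{0\}$. Let $\psi:\mathbb R^2\to[0,1]$ be smooth, zero on the unit disc and one outside the disc of radius two. Put
$$
\Gamma(y_1,y_2,y_3)=y_3\,\Theta(y_1,y_2,y_3)\,\psi(y_2/b,y_3/b)\,\psi_0(y_1),
$$
$$
\chi(y,x)=y-\kappa\,\Gamma\big(y,\,z-1/2,\,D(v)\big),\qquad M=M_2\circ\chi .
$$

On the support of $\Gamma$ the distance to the origin is at least $b$. Wherever a derivative of $\psi$ contributes, $|y_3|\le2b$. By homogeneity, for $|y_3|\le B$ the derivatives of $\Gamma$ of order $l\ge1$ are $O(b^{1-l})$. Interpolation gives $\|\kappa\Gamma\|_\alpha\lesssim c_0$. Since $\alpha\ge2$, the $C^2$ norm of $\kappa\Gamma$ is also $O(c_0)$.

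Thus $M$ is admissible for small $c_0$, and both models belong to $\mathcal U$ for large $L$. By Lemma A.1, both have the same covariate-free margins.

We compare the observed laws through (A.2).

- If $z\le1/2$, the point $(0,z-1/2,D)$ lies in $P_-$. So $\chi=0$ and $\chi'=1$ at $y=0$, and the two laws agree.
- If $z>1/2$, the point $((1+\kappa)D,z-1/2,D)$ lies in the conic neighbourhood of $P_+$. At $y=(1+\kappa)D$ we therefore have $\chi'=1$ and $\chi=D+\kappa D(1-\psi)$.

So the second conditional law is the first one with its location moved by $\kappa D(1-\psi)1_{\{z>1/2\}}$. This displacement is at most $2\kappa b$ in size, and it vanishes outside a set of probability $O(b^2)$. The exponential and Bernoulli parameters are smooth in the location and stay in compact subsets of their ranges. The divergence between the two samples is therefore
$$
O\{n(\kappa b)^2b^2\}=O(c_0^2).
$$
The increments differ by $\kappa\|d_1\|=c_0\|d_1\|r_n$. Taking $c_0$ small completes the proof. ∎

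### B.5 Proof of Theorem 3.5

Now $b=n^{-1/(2\alpha+1)}$, so $r_n'=b^\alpha=(nb)^{-1/2}$. For part 1, condition on the first part of the sample and assume $\hat s=s$ and $|\hat a-a|\le n^{-1/2}$.

Let $\mathcal D_\pm$ be the set of $(t,z,v)$ such that $0\le\pm(z-\hat a)\le1/(2L)$, and $t$ and the coordinates of $v$ lie at least $1/(2L)$ inside their ranges. Put $E_\pm=\hat F_\pm-F_\pm$ and
$$
\eta_n=\{\log n/(nb^{p+4})\}^{1/2}.
$$
Since $\alpha>p+3$, we have $\eta_n^2=o(b^\alpha)$.

**Lemma B.1.** *(i) With probability tending to one, $E_\pm$ and its first derivatives are $O(\eta_n)$ on $\mathcal D_\pm$.*

*(ii) Let $\Pi$ be a signed measure on $\mathcal D_\pm$ that does not depend on the third part of the sample. Suppose $|\Pi|$ gives mass $\lesssim r^{p+1}$ to every ball of radius $r$. Then $\int E_\pm\,d\Pi=O_p(b^\alpha)$.*

*Proof.* On $\mathcal D_\pm$ the kernels use only observations from segment $\pm$. The numerators and the denominator of $\hat F_\pm$ estimate $fF_\pm$ and $f$, whose $\|\cdot\|_\alpha$ norms are bounded by (A3) and (A5). Their biases are $O(b^\alpha)$, and those of their first derivatives are $O(b^{\alpha-1})=O(\eta_n)$.

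The summands and their first derivatives are $O(b^{-p-3})$, with variance $O(b^{-p-4})$. Their Lipschitz constants are polynomial in $n$. Bernstein's inequality on a grid of polynomial size, together with $f\ge1/L$, gives (i).

For (ii), let $\hat N$ and $\hat f$ be the numerator and the denominator. On the event just obtained,
$$
E_\pm=f^{-1}\{(\hat N-fF_\pm)-F_\pm(\hat f-f)\}+O(\eta_n^2).
$$
The $\Pi$-integral of the linear part has mean $O(b^\alpha)$. Up to a constant term, it is a sample mean of kernel integrals with absolute expectation $O(1)$.

Each kernel integral is $O(1/b)$. For $\hat h_\pm$, the kernel has height $O(b^{-p-2})$ and is supported in a ball of radius $O(b)$. The other kernels have height $O(b^{-p-1})$, and their supports in $\mathcal D_\pm$ are covered by $O(1/b)$ such balls. The variance of the sample mean is therefore $O\{1/(nb)\}$. ∎

Condition now on the second part too. By (B.5), (A4), (A5) and Lemma B.1(i) applied to that part, we may assume
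$$
D(\hat x)=o(1),\qquad|\hat\nu^\top\nabla_vD|\gtrsim1,\qquad\partial_th_-(\hat t,\hat x)\ge-o(1).
$$
Since $q_-\ge L^{-2}$ and $h_-\ge L^{-1}$, the quantity in (B.1) satisfies
$$
J_-(\hat t,\hat x)\gtrsim1. \tag{B.6}
$$

*Step 1: the slopes in $v$.* The regressors in (2.7) are $Q=(g_-h_+,\,-g_+h_-)^\top$. Both components are bounded and bounded away from zero. A direct computation gives
$$
\partial_e\log\frac{K_e}{K_c}=\frac{\partial_th_-+q_-}{h_-}+\frac{q_-}{g_-}=\frac{J_-}{h_-g_-}\qquad\text{at }(t-\mu_-(x),t,x).
$$
Now $\log|Q_1/Q_2|$ is the difference between the values of $\log(K_e/K_c)$ at $e=t-\mu_+$ and at $e=t-\mu_-$. Hence, at $(\hat t,\hat x)$,
$$
\nabla_v\log|Q_1/Q_2|=-\frac{J_-}{h_-g_-}\nabla_vD+o(1).
$$
The second derivatives are bounded. So for small $\rho$, the derivative of $Q_1/Q_2$ along $\hat\nu$ is bounded away from zero on the support of $\varpi$. The variance of this ratio under the weight $\varpi$ is then $\gtrsim1$, and so is the smallest eigenvalue of $\int\varpi\,QQ^\top$. By Lemma B.1(i), the estimated Gram matrix differs from this one by $O(\eta_n)$.

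Consider the residual of (2.7), computed with the estimated functions and the true slopes. Up to $O(\eta_n^2)$, it is linear in $E_\pm$, $\partial_tE_\pm$ and $\nabla_vE_\pm$, with coefficients bounded in $C^1$. Replacing $\hat Q$ by $Q$ in the normal equations costs another $O(\eta_n^2)$.

Integrate by parts in $t$ and $v$. What remains is a finite sum of integrals of components of $E_\pm$ against measures with bounded density on $\{z=\hat a\}$. Lemma B.1(ii) gives
$$
\tilde\beta_\pm^v-\beta_\pm^v=O_p(b^\alpha). \tag{B.7}
$$

*Step 2: matching.* With $\theta$, $\zeta$ and $v$ as in Section 2.3, put
$$
\Phi(\zeta;\theta)=F_+(t,z,v)-F_-(t',z',v),
$$
$$
\Upsilon(\zeta;\theta)=\big(t-t'-\mu_+(z,v)+\mu_-(z',v),\ \ G(t,z,v)-G(t',z',v)\big).
$$
We have $F_\pm=\mathcal S(t-\mu_\pm,G)$ with $\mathcal S=(S,-S_e)$. Thus $\Upsilon=0$ implies $\Phi=0$.

Call $\zeta=(\hat t,0)$, $\theta=(\hat t,\hat a,\hat a,0)$ the centre. There $\Upsilon=o(1)$ and
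$$
\partial_\zeta\Upsilon=\begin{pmatrix}-1&-\hat\nu^\top\nabla_vD\\-G_c&0\end{pmatrix},\qquad \partial_\zeta\Phi=\mathcal S'\,\partial_\zeta\Upsilon+o(1),
$$
where $\mathcal S'$ is the Jacobian of $\mathcal S$. Moreover,
$$
G_c\det\mathcal S'=K_cK_{ee}-K_eK_{ec}=J_- .
$$
By (B.6), both $\partial_\zeta\Upsilon$ and $\partial_\zeta\Phi$ have bounded inverses at the centre. Over the whole range of $(\zeta,\theta)$ these matrices change by $O(\rho)$, while $\Upsilon((\hat t,0);\theta)=O(\rho^2)+o(1)$. The constants here do not depend on $\rho$.

For small $\rho$ and large $n$, the contraction principle therefore gives a zero $\zeta(\theta)$ of $\Upsilon(\cdot\,;\theta)$ within $\rho/2$ of the centre of the disc. It is a zero of $\Phi$. It is the only one, since a map whose Jacobian stays close to a fixed invertible matrix is injective on a disc. The first coordinate of $\Upsilon=0$ is exactly (2.8).

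The estimated map $\hat\Phi$ is within $O(\eta_n)$ of $\Phi$ in $C^1$. By the same argument it has a unique zero, which is $\hat\zeta(\theta)$, and $\hat\zeta-\zeta=O(\eta_n)$. Taylor's formula gives, uniformly in $\theta$,
$$
\hat\zeta(\theta)-\zeta(\theta)=-(\partial_\zeta\Phi)^{-1}\{E_+(t,z,v)-E_-(t',z',v)\}+O(\eta_n^2), \tag{B.8}
$$
where the right side is evaluated at $\zeta(\theta)$.

The Gram matrix of $(1,z,-z')$ has a bounded inverse, because $\rho$ is fixed. By (B.7) and (B.8), the error of the final regression is $O_p(b^\alpha)$ plus a finite sum of integrals of components of $E_\pm$ against measures $\Pi_\pm$. These measures are images of bounded densities in $\theta$ under the maps
$$
\theta\mapsto(t,z,v(\theta))\qquad\text{and}\qquad\theta\mapsto(t'(\theta),z',v(\theta)).
$$

It remains to check the condition of Lemma B.1(ii). If the first image lies in a ball of radius $r$, the $p+1$ coordinates $(t,z,y)$ are confined to ranges of length $O(r)$. If the second image lies in such a ball, then $z'$ and $y$ are so confined. For each fixed $z$, so is $t=t'+\mu_+(z,v)-\mu_-(z',v)$. In both cases the preimage has measure $O(r^{p+1})$. Lemma B.1(ii) completes the proof of part 1.

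*Lower bound.* Take $X$, $a_1$ and $\mu=D(v)1_{\{z>1/2\}}$ as in Section B.4. The first model is $(\mu,0,M_1)$, in which censoring is independent and free of covariates.

Let $\kappa=c_0b^\alpha$, and take $\xi$ and $M^*$ from Lemma A.2. Let $\psi_1:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. The second model is $((1-\kappa)\mu,\lambda,M^*)$, with
$$
\lambda(x)=\xi(D(v))\,\psi_1\{(z-1/2)/b\}.
$$
We have $\|\lambda\|_\alpha\lesssim\kappa b^{-\alpha}=c_0$. All derivatives of $M^*$ are bounded on compact sets, uniformly in small $\kappa$.

In both models $h_j=M'\Lambda\exp(-\Lambda)$, where $\Lambda$ is a bounded multiple of $\exp(t)$. This increases in $t$ while $\Lambda<1$. After adding the same large constant to $\varepsilon$ and $C$ in both models, it increases throughout $\mathcal T$. Hence both models belong to $\mathcal C$ for large $L$.

Since $\xi(0)=0$, we have $\lambda=\xi(\mu)$ outside the strip $1/2<z<1/2+b$. By Lemma A.2, the two conditional laws agree there. Inside the strip, the parameters (A.2) differ by $O(\kappa)$. The divergence between the samples is therefore $O(nb\kappa^2)=O(c_0^2)$.

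Both $d_1$ and $\beta_2$ differ between the two models by a fixed positive multiple of $\kappa=c_0r_n'$. The two-point bound completes the proof. ∎

## References

Ahn, H. and Powell, J. L. (1993), Semiparametric estimation of censored selection models with a nonparametric selection mechanism, *Journal of Econometrics*, 58, 3–29.

Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015), Inference on causal effects in a generalized regression kink design, *Econometrica*, 83, 2453–2483.

Czado, C. and Van Keilegom, I. (2023), Dependent censoring based on parametric copulas, *Biometrika*, 110, 721–738.

Deresa, N. W. and Van Keilegom, I. (2024), Copula based Cox proportional hazards models for dependent censoring, *Journal of the American Statistical Association*, 119, 1044–1054.

Hahn, J., Todd, P. and van der Klaauw, W. (2001), Identification and estimation of treatment effects with a regression-discontinuity design, *Econometrica*, 69, 201–209.

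Hansen, B. E. (2000), Sample splitting and threshold estimation, *Econometrica*, 68, 575–603.

Heckman, J. J. and Honoré, B. E. (1989), The identifiability of the competing risks model, *Biometrika*, 76, 325–330.

Khan, S. and Tamer, E. (2009), Inference on endogenously censored regression models using conditional moment inequalities, *Journal of Econometrics*, 152, 104–119.

Kosorok, M. R. and Song, R. (2007), Inference under right censoring for transformation models with a change-point based on a covariate threshold, *The Annals of Statistics*, 35, 957–989.

Lee, S. and Lewbel, A. (2013), Nonparametric identification of accelerated failure time competing risks models, *Econometric Theory*, 29, 905–919.

Li, J. and Jin, B. (2018), Multi-threshold accelerated failure time model, *The Annals of Statistics*, 46, 2657–2682. arXiv:1512.03500.

Lo, S. M. S. and Wilke, R. A. (2017), Identifiability of the sign of covariate effects in the competing risks model, *Econometric Theory*, 33, 1186–1217.

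Lo, S. M. S. and Wilke, R. A. (2022), A single risk approach to the semiparametric copula competing risks model, arXiv:2205.06087.

Müller, H.-G. and Song, K.-S. (1997), Two-stage change-point estimators in smooth regression models, *Statistics and Probability Letters*, 34, 323–335.

Newey, W. K. (1994), Kernel estimation of partial means and a general variance estimator, *Econometric Theory*, 10, 233–253.

Pons, O. (2003), Estimation in a Cox regression model with a change-point according to a threshold in a covariate, *The Annals of Statistics*, 31, 442–463.

Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026), Nonparametric regression with dependent censoring or competing risks, arXiv:2603.22914.

Stute, W. (1993), Consistent estimation under random censorship when covariables are present, *Journal of Multivariate Analysis*, 45, 89–103.

Tedesco, L. (2026), Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate, arXiv:2612.01374.

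Tsiatis, A. (1975), A nonidentifiability aspect of the problem of competing risks, *Proceedings of the National Academy of Sciences*, 72, 20–22.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Willems, I., Beyhum, J. and Van Keilegom, I. (2025), Bounds for the regression parameters in dependently censored survival models, arXiv:2503.11210.

Zheng, M. and Klein, J. P. (1995), Estimates of marginal survival for dependent competing risks based on an assumed copula, *Biometrika*, 82, 127–138.
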